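# FIXED PRECISION ALLOCATION IN FIXED PROPORTIONS IN MULTISTAGE SAMPLING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multistage allocation which minimizes the largest relative error in disjoint subpopulations is given by an eigenvector, which depends on the sample sizes at all stages. We ask what is lost if each stage is divided in proportions independent of these sizes or, more generally, by a rule which never cuts a quota when the sizes grow. For real-valued allocations without upper bounds and without finite population corrections, we find the exact worst-case factor in variance for every number $K\ge2$ of stages. It equals $4-2\sqrt2$ for $K=2$. It never exceeds $(1+\sqrt K)/2$, and equals this bound exactly when $K$ is a perfect square. Explicit proportions guarantee the factor. With finite population corrections, the same factor, applied to the sample sizes, is valid for any one prescribed precision.

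*2020 Mathematics Subject Classification*: Primary 62D05; Secondary 15B48.

*Key words and phrases*: survey sampling, subpopulation, Alabama paradox, Perron eigenvalue.

**1. Introduction.** A population is divided into subpopulations, whose totals are to be estimated from a sample drawn in $K$ stages. Each stage has its own budget, namely its (expected) sample size. For $K=2$, Niemiro and Wesołowski (2001) showed that the best common relative variance in the subpopulations is the largest eigenvalue of a certain matrix, and that the allocation can be read from the eigenvector.

The Neyman allocation is a list of proportions, computed once and valid for every sample size. The eigenvector allocation is not. If money is found for more secondary units, then the primary units have to be redistributed, and some subpopulation loses part of its quota. This is a form of the Alabama paradox of apportionment [cf. Balinski and Young (1982)], although no rounding is involved. It matters when the primary sample is selected and listed before the final sample size is known. We therefore ask: *how much precision must be given up to avoid the paradox?*

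We answer this question exactly when sample sizes are real numbers without upper bounds and finite population corrections are neglected. If the precisions must remain exactly equal, the variance may grow by a factor arbitrarily close to $K$. If we only control the worst precision, the factor is a constant $R_K$, close to $\sqrt K/2$ for large $K$. For two stages, one pair of lists of proportions keeps every relative standard error within $1/\cos(\pi/8)\approx1.082$ times the optimum, for all budgets at once. No rule free of the paradox has a better guarantee over all populations.

The eigenvalue method was developed further by Kozak, Zieliński and Singh (2008), Wesołowski and Wieczorkowski (2017), Khan and Wesołowski (2019) and Wesołowski (2019). Upper bounds in stratified multi-domain allocation are handled in Wójciak (2026). In these works the budgets are given in advance. The closest work on changing budgets is that of Kadane (2005), see also Wright (2019). There one stage is sampled and one variance is minimized, and a growing sample can be kept optimal. We know of no earlier bound for several stages.

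Section 2 recalls the optimal allocation and describes the rules free of the paradox. Section 3 contains the main result, followed by corollaries which take account of finite population corrections and upper bounds. Section 4 is numerical.

**2. Optimal allocation under changing budgets.** Throughout, allocations are real numbers. Upper bounds on them are ignored except in Corollary 2. We write $\lambda(\mathbf M)$ for the largest eigenvalue of a symmetric matrix $\mathbf M$, and $|\cdot|$ for the Euclidean norm.

**2.1. Multistage scheme.** Fix the $i$th subpopulation, with total $t_i>0$. At every stage we use stratified simple random sampling without replacement inside the units selected at the preceding stage. Let a stratum $g$, of any stage, consist of $M_g$ units whose totals have variance $D_g^2$. The unit containing $g$ is selected with probability $\pi_g$ (at the first stage $\pi_g=1$), and then $m_g$ units are drawn from $g$. The expected sample size in $g$ is $z_g=\pi_gm_g$. The Horvitz–Thompson estimator has variance

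$$
\sum_g\Big(1-\frac{m_g}{M_g}\Big)\frac{M_g^2D_g^2}{z_g}
=\sum_g\frac{M_g\gamma_g}{z_g}-\sum_{g\text{ of stage }1}M_gD_g^2
\tag{1}
$$

[cf. Särndal, Swensson and Wretman (1992), Ch. 4]. Here $\gamma_g=M_gD_g^2-\sum_{g'}M_{g'}D_{g'}^2$, where $g'$ runs over the strata of the next stage contained in units of $g$. As usual, we assume that $\gamma_g>0$.

Let the subpopulation have the quota $x_{ik}=\sum_g c_gz_g$ at stage $k$, the sum being over the strata of this stage. The weight $c_g>0$ is $1$ if we count sampled units, and is the mean size of a unit if we count the elements they contain. By the Cauchy–Schwarz inequality, the best division of the quota is $z_g\propto\sqrt{M_g\gamma_g/c_g}$. The relative variance is then

$$
V_i=\sum_{k=1}^K\frac{a_{ik}^2}{x_{ik}}-C_i,\qquad
a_{ik}=\frac1{t_i}\sum_{g\text{ of stage }k}\sqrt{c_gM_g\gamma_g},
\tag{2}
$$

where $C_i$ is the last sum in (1) divided by $t_i^2$. For $K=2$ this covers the problems P1–P4 of Niemiro and Wesołowski (2001). If the corrections $1-m_g/M_g$ are neglected, then (2) holds with $\gamma_g=M_gD_g^2$ and $C_i=0$. We refer to this case as $\mathbf C=0$.

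From now on a *population* is an array of numbers $a_{ik}>0$ and $C_i\ge0$, where $i=1,\dots,L$ and $k=1,\dots,K$, with $K\ge2$. Put $\mathbf a_k=(a_{1k},\dots,a_{Lk})^T$. An *allocation* of the budgets $\mathbf x=(x_1,\dots,x_K)\in(0,\infty)^K$ is an array $x_{ik}>0$ with $\sum_ix_{ik}=x_k$. The next result is essentially Theorem 1 of Niemiro and Wesołowski (2001).

PROPOSITION 1. *The minimum of $\max_iV_i$ over all allocations of $\mathbf x$ is*

$$
F^*(\mathbf x)=\lambda\Big(\sum_k\frac{\mathbf a_k\mathbf a_k^T}{x_k}-\operatorname{diag}(\mathbf C)\Big).
$$

*It is attained at $x_{ik}=x_ka_{ik}v_i/\langle\mathbf a_k,\mathbf v\rangle$, where $\mathbf v$ is the corresponding positive unit eigenvector. For this allocation all $V_i$ are equal.*

*Proof.* The off-diagonal entries of the matrix are positive, so $\mathbf v$ exists by the Perron–Frobenius theorem. For any allocation, the Cauchy–Schwarz inequality gives

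$$
\sum_iv_i^2V_i\ge\sum_k\frac{\langle\mathbf a_k,\mathbf v\rangle^2}{x_k}-\sum_iC_iv_i^2=F^*(\mathbf x).
$$

For the stated allocation, the eigenvector equation reads $V_i=F^*(\mathbf x)$. ∎

**2.2. Monotone rules.** For a given population, a *rule* assigns an allocation $x_{ik}(\mathbf x)$ to every $\mathbf x$. It is *monotone* if $\mathbf x\le\mathbf x'$, coordinatewise, implies $x_{ik}(\mathbf x)\le x_{ik}(\mathbf x')$ for all $i,k$. Rules with *fixed proportions*, $x_{ik}=p_{ik}x_k$, are monotone. When $\mathbf C=0$, the *loss* of a rule is

$$
\sup_{\mathbf x}\frac{\max_iV_i}{F^*(\mathbf x)}.
$$

PROPOSITION 2. (a) *For a monotone rule, $x_{ik}(\mathbf x)$ depends on $x_k$ only.*

(b) *Let $\mathbf C=0$. The only monotone rule of finite loss which gives $V_1=\dots=V_L$ for all $\mathbf x$ is*

$$
x_{ik}=x_ka_{ik}^2/|\mathbf a_k|^2.
\tag{3}
$$

*The supremum of its loss over all populations is $K$. The rule of Proposition 1 is monotone if and only if the vectors $\mathbf a_1,\dots,\mathbf a_K$ are proportional.*

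*Proof.* (a) Suppose $\mathbf x\le\mathbf x'$ and $x_k=x_k'$. No quota of stage $k$ decreases and their sum is unchanged, so none of them changes. Any two vectors with the same $k$th coordinate can be compared in this way with their coordinatewise maximum.

(b) Since $F^*(T,\dots,T)\to0$ as $T\to\infty$, finiteness of the loss and (a) imply that $a_{il}^2/x_{il}\to0$ as $x_l\to\infty$. Fix $x_k$ and let the other budgets tend to infinity. The equality of the $V_i$ shows that $a_{ik}^2/x_{ik}$ does not depend on $i$, which is (3).

Under (3), every $V_i$ equals the trace of $\sum_k\mathbf a_k\mathbf a_k^T/x_k$. This matrix has rank at most $K$, so the trace is at most $KF^*(\mathbf x)$. The ratio approaches $K$ for nearly orthogonal vectors and $x_k=|\mathbf a_k|^2$.

If the rule of Proposition 1 is monotone, it must be (3). Then the trace equals the largest eigenvalue, so the rank is one. Conversely, for proportional vectors we have $\mathbf v\propto\mathbf a_k$, and the two rules coincide. ∎

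**3. Fixing the proportions in subpopulations.** We now give up exact equality of the precisions and seek a monotone rule with a small loss. For $\theta\ge0$ put

$$
Z(\theta)=(1+\theta)^2+K-1,\qquad
h(\theta)=\max_{j=1,\dots,K}\frac{j}{(j+\theta)^2},
$$

and define

$$
R_K=\min_{\theta\ge0}Z(\theta)h(\theta).
\tag{4}
$$

Lemma 1 below shows that the minimum is attained at a positive $\theta$.

**3.1. Main result.** Write $G_{kl}=\langle\mathbf a_k,\mathbf a_l\rangle$. When $\mathbf C=0$ and $x_l\to0$ with the other budgets fixed, the eigenvector tends to the direction of $\mathbf a_l$. The optimal proportions at stage $k$ then tend to $a_{ik}a_{il}/G_{kl}$. It turns out that we should average these $K$ limiting allocations, with extra weight on $l=k$.

THEOREM 1. *Let $\mathbf C=0$ and let $\theta>0$ attain the minimum in (4).*

(a) *For every population, the fixed proportions*

$$
p_{ik}=\frac1{Z(\theta)}\Big((1+\theta)^2\frac{a_{ik}^2}{G_{kk}}+\sum_{l\ne k}\frac{a_{ik}a_{il}}{G_{kl}}\Big)
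\tag{5}
$$

*give $V_i\le R_KF^*(\mathbf x)$ for all $i$ and all $\mathbf x$.*

(b) *For every $R<R_K$ there is a population for which every monotone rule has loss greater than $R$. If $K=2$, three subpopulations suffice.*

(c) *We have $R_2=4-2\sqrt2$ and $R_3=7-4\sqrt2$, both with $\theta=\sqrt2$. In general,*

$$
\frac{1+\lfloor\sqrt K\rfloor}2\le R_K\le\frac{1+\sqrt K}2 .
$$

*The upper bound is attained if and only if $K$ is a perfect square, and then one may take $\theta=\sqrt K$.*

For two stages, with $\mathbf a=\mathbf a_1$ and $\mathbf b=\mathbf a_2$, formula (5) becomes

$$
p_{i1}=\cos^2\frac\pi8\cdot\frac{a_i^2}{|\mathbf a|^2}+\sin^2\frac\pi8\cdot\frac{a_ib_i}{\langle\mathbf a,\mathbf b\rangle},\qquad
p_{i2}=\cos^2\frac\pi8\cdot\frac{b_i^2}{|\mathbf b|^2}+\sin^2\frac\pi8\cdot\frac{a_ib_i}{\langle\mathbf a,\mathbf b\rangle},
\tag{6}
$$

and the guaranteed efficiency is $1/R_2=\cos^2(\pi/8)\approx0.854$.

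We need two lemmas. Let $J(\theta)$ be the set of those $j$ which attain $h(\theta)$, and let

$$
\mu(\theta)=1+\frac{K-1}{1+\theta}.
$$

LEMMA 1. *The minimum in (4) is attained at a positive point. A number $\theta>0$ attains it if and only if $\min J(\theta)\le\mu(\theta)\le\max J(\theta)$.*

*Proof.* The continuous function $Zh$ equals $K$ at $0$ and tends to $K$ at infinity. Since $(j+\theta)^2\ge4j\theta$, we have

$$
Z(\sqrt K)\,h(\sqrt K)\le\frac{2K+2\sqrt K}{4\sqrt K}=\frac{1+\sqrt K}{2}<K.
\tag{7}
$$

This proves the first statement.

Write $Zh=\max_j\phi_j$, where $\phi_j(\theta)=jZ(\theta)/(j+\theta)^2$. The derivative $\phi_j'(\theta)$ has the sign of

$$
(1+\theta)(j+\theta)-Z(\theta)=(1+\theta)(j-\mu(\theta)).
$$

If all of $J(\theta)$ lies strictly on one side of $\mu(\theta)$, a small change of $\theta$ lowers $Zh$. Conversely, let $j'\le\mu(\theta)\le j''$ with $j',j''\in J(\theta)$. As $\mu$ is decreasing, $\phi_{j'}$ decreases on $[0,\theta]$ and $\phi_{j''}$ increases on $[\theta,\infty)$. Hence $\theta$ is a minimum point. ∎

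LEMMA 2. *Let $\theta>0$ and $\mathbf q\in(0,\infty)^K$. Let $\mathbf N$ have entries $N_{kk}=(1+\theta)q_k$ and $N_{kl}=\sqrt{q_kq_l}$ for $k\neq l$. Then*

$$
|\mathbf q|^2\le h(\theta)\,\lambda(\mathbf N)^2.
$$

*Proof.* Let $\lambda=\lambda(\mathbf N)$, with positive eigenvector $\mathbf u$. Then

$$
(\lambda-\theta q_k)u_k=\sqrt{q_k}\sum_l\sqrt{q_l}\,u_l .
$$

It follows that $\lambda>\theta q_k$ and $\sum_kq_k/(\lambda-\theta q_k)=1$. Put $y_k=\theta q_k/(\lambda-\theta q_k)$. Then

$$
\sum_ky_k=\theta,\qquad
\frac{\theta^2|\mathbf q|^2}{\lambda^2}=\sum_k\Big(\frac{y_k}{1+y_k}\Big)^2.
$$

We maximize the last sum over the simplex $y_k\ge0$, $\sum_k y_k=\theta$. Any two of its terms, say the first two, add up to

$$
2-2(\sigma+1)\tau+\sigma^2\tau^2,\qquad
\sigma=2+y_1+y_2,\quad \tau=\frac1{(1+y_1)(1+y_2)}.
$$

For fixed $\sigma$ this is strictly convex in $\tau$. The variable $\tau$ ranges over an interval whose endpoints correspond to $y_1=y_2$ and to $y_1y_2=0$. Therefore all nonzero coordinates of a maximum point are equal. If there are $j$ of them, the sum is $j\theta^2/(j+\theta)^2\le\theta^2h(\theta)$. ∎

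*Proof of Theorem 1.* We abbreviate $Z=Z(\theta)$ and $h=h(\theta)$. The matrix $\boldsymbol\Gamma$ with entries $\Gamma_{kl}=G_{kl}/\sqrt{x_kx_l}$ has the same nonzero eigenvalues as $\sum_k\mathbf a_k\mathbf a_k^T/x_k$. Thus

$$
F^*(\mathbf x)=\lambda(\boldsymbol\Gamma).
\tag{8}
$$

(a) Since $\sum_ia_{ik}a_{il}=G_{kl}$, we have $\sum_ip_{ik}=1$. Fix $i$ and $\mathbf x$. Let $w_{kk}=1+\theta$ and $w_{kl}=1$ for $k\ne l$. The symmetric matrix with entries

$$
Q_{kl}=w_{kl}^2\,a_{ik}a_{il}/G_{kl}
$$

has row sums $s_k=Zp_{ik}$. Consequently, the positive matrix $\mathbf P$ with entries $P_{kl}=Q_{kl}/\sqrt{s_ks_l}$ has the positive eigenvector $(\sqrt{s_k})_k$ with eigenvalue $1$. By the Perron–Frobenius theorem, $\lambda(\mathbf P)=1$.

Put $q_k=a_{ik}/\sqrt{s_kx_k}$. Then

$$
V_i=\sum_k\frac{a_{ik}^2}{p_{ik}x_k}=Z|\mathbf q|^2,
\qquad
\sqrt{\Gamma_{kl}P_{kl}}=w_{kl}\sqrt{q_kq_l}=N_{kl},
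$$

where $\mathbf N$ is the matrix of Lemma 2. Let $\mathbf u$ be its positive unit eigenvector. By the Cauchy–Schwarz inequality,

$$
\lambda(\mathbf N)^2=\Big(\sum_{k,l}u_ku_l\sqrt{\Gamma_{kl}P_{kl}}\Big)^2
\le(\mathbf u^T\boldsymbol\Gamma\mathbf u)(\mathbf u^T\mathbf P\mathbf u)\le\lambda(\boldsymbol\Gamma).
$$

This step is a special case of the inequality of Kingman (1961) for entrywise geometric means. Lemma 2 and (8) now give $V_i\le Zh\,F^*(\mathbf x)=R_KF^*(\mathbf x)$.

(b) By Lemma 1 there is a probability distribution $(\nu_j)$ on $J(\theta)$ with mean $\mu(\theta)$. Introduce one subpopulation for each set $S\subset\{1,\dots,K\}$ with $\nu_{\#S}>0$. For $\#S=j$ and a small $\varepsilon\in(0,1)$ put

$$
\alpha_S=\nu_j\Big/\binom{K-1}{j-1},\qquad
a_{Sk}=\begin{cases}\sqrt{\alpha_S}&\text{if }k\in S,\\ \varepsilon&\text{otherwise.}\end{cases}
$$

For $K=2$ there are at most three such sets. Counting the sets which contain one or two given points, we find that, as $\varepsilon\to0$,

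$$
G_{kk}\to1,\qquad
G_{kl}\to\sum_j\nu_j\frac{j-1}{K-1}=\frac1{1+\theta}\quad(k\ne l).
$$

Let $\mathbf x^S$ have coordinates $1$ on $S$ and $1/\varepsilon$ outside $S$. By (8),

$$
F^*(\mathbf x^S)\to1+\frac{j-1}{1+\theta}=\frac{j+\theta}{1+\theta},\qquad j=\#S.
$$

Consider any monotone rule with a finite loss $\ell$, and let $\xi_{Sk}$ be its allocation of $(1,\dots,1)$. By Proposition 2(a), the quota of subpopulation $S$ at a stage $k\in S$ is still $\xi_{Sk}$ under the budgets $\mathbf x^S$. Hence

$$
\ell F^*(\mathbf x^S)\ge\alpha_S\sum_{k\in S}\frac1{\xi_{Sk}}\ge\frac{\alpha_S(\#S)^2}{\sum_{k\in S}\xi_{Sk}}.
$$

Since $\sum_S\sum_{k\in S}\xi_{Sk}\le K$, we obtain

$$
\ell\ge\frac1K\sum_S\frac{\alpha_S(\#S)^2}{F^*(\mathbf x^S)}.
\tag{9}
$$

The right-hand side does not depend on the rule. We have $\sum_{\#S=j}\alpha_S=K\nu_j/j$, and $j/(j+\theta)=h\cdot(j+\theta)$ for $j\in J(\theta)$. Therefore, as $\varepsilon\to0$, the right-hand side of (9) tends to

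$$
(1+\theta)\sum_j\frac{\nu_j\,j}{j+\theta}
=h\,(1+\theta)\big(\mu(\theta)+\theta\big)=hZ=R_K.
$$

It exceeds $R$ for sufficiently small $\varepsilon$.

(c) For $K=2,3$ we have $J(\sqrt2)=\{1,2\}$ and $\mu(\sqrt2)=1+(K-1)(\sqrt2-1)\in[1,2]$. Lemma 1 gives $R_K=1+(K-1)(3-2\sqrt2)$.

The general upper bound is (7), whose first inequality is strict unless $\sqrt K$ is an integer. If $\sqrt K$ is an integer, then $J(\sqrt K)=\{\sqrt K\}$ and $\mu(\sqrt K)=\sqrt K$, so Lemma 1 yields equality. Finally, both $Z$ and $h$ are nondecreasing in $K$, and so is $R_K$. Comparison with the largest square not exceeding $K$ gives the lower bound for $K\ge4$. For $K=2,3$ it is clear. ∎

Part (b) uses only finitely many budget vectors. Moreover, replacing $\mathbf a_k$ by $\beta_k\mathbf a_k$ and all stage $k$ sizes by their $\beta_k^2$-multiples changes no $V_i$. Thus (b) remains true if we admit only large budgets with $x_1\ll\dots\ll x_K$, as in real surveys.

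For two stages we can also determine how the worst loss depends on the angle between the two vectors.

THEOREM 2. *Let $K=2$ and $\mathbf C=0$. Put $\hat{\mathbf a}=\mathbf a/|\mathbf a|$, $\hat{\mathbf b}=\mathbf b/|\mathbf b|$, and assume that $\rho=\langle\hat{\mathbf a},\hat{\mathbf b}\rangle<1$. With $r=(1-\rho)/(1+\rho)$, the proportions*

$$
p_{i1}=\frac{\hat a_i(\hat a_i+r\hat b_i)}{1+r\rho},\qquad
p_{i2}=\frac{\hat b_i(\hat b_i+r\hat a_i)}{1+r\rho}
$$

*have loss at most $1+r\rho$. For each $\rho\in(0,1)$, no smaller constant can be guaranteed by monotone rules for all populations with this $\rho$.*

*Proof.* Fix $i$. Define $\varphi,\psi\in(0,\pi/2)$ by $\tan^2\varphi=r\hat b_i/\hat a_i$ and $\tan^2\psi=r\hat a_i/\hat b_i$. Then

$$
V_i=(1+r\rho)\Big(\frac{|\mathbf a|^2}{x_1}\cos^2\varphi+\frac{|\mathbf b|^2}{x_2}\cos^2\psi\Big).
$$

Since $\tan\varphi\tan\psi=r$, we have

$$
\cos(\varphi+\psi)=\frac{1-r}{1+r}\cos(\varphi-\psi)\le\rho.
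$$

So the angle between $\mathbf a$ and $\mathbf b$ is at most $\varphi+\psi$. Choose a unit vector $\mathbf u$ whose angles with $\mathbf a$ and $\mathbf b$ are at most $\varphi$ and $\psi$, respectively. Then

$$
\frac{V_i}{1+r\rho}\le\frac{\langle\mathbf a,\mathbf u\rangle^2}{x_1}+\frac{\langle\mathbf b,\mathbf u\rangle^2}{x_2}\le F^*(\mathbf x).
$$

For the lower bound, use the population from the proof of Theorem 1(b) with $\alpha_{\{1\}}=\alpha_{\{2\}}=1-\rho'$ and $\alpha_{\{1,2\}}=\rho'$. Its cosine is $(\rho'+2\varepsilon\sqrt{1-\rho'})/(1+\varepsilon^2)$. For small $\varepsilon$ this equals $\rho$ for some $\rho'$, and $\rho'\to\rho$ as $\varepsilon\to0$. The derivation of (9) applies unchanged, and its right-hand side tends to $1-\rho+2\rho/(1+\rho)=1+r\rho$. ∎

**3.2. Corollaries.** We first restore the terms $C_i$. The proportions now depend on a target precision, but still not on the budgets.

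COROLLARY 1. *Let $C_i\ge0$ be arbitrary and let $F>0$. Compute $p_{ik}$ from (5), with $a_{ik}$ replaced everywhere by $\tilde a_{ik}=a_{ik}/\sqrt{F+C_i}$.*

(a) *Whenever $F^*(\mathbf x)\le F$, the quotas $R_Kp_{ik}x_k$ give $V_i\le F$ for all $i$. No smaller factor works for all populations, whatever fixed proportions are used.*

(b) *If $F'>0$ and $F^*(\mathbf x)\le F'$, then the quotas $\kappa R_Kp_{ik}x_k$ give $V_i\le F'$ for all $i$, where*

$$
\kappa=\frac{\max_i\delta_i}{\min_i\delta_i},\qquad \delta_i=\frac{F'+C_i}{F+C_i}.
$$

*In particular, $\kappa=1$ if all $C_i$ are equal.*

*Proof.* If $F^*(\mathbf x)\le F'$, then $\operatorname{diag}(F'+C_i)-\sum_k\mathbf a_k\mathbf a_k^T/x_k$ is nonnegative definite. Hence $\lambda(\sum_k\tilde{\mathbf a}_k\tilde{\mathbf a}_k^T/x_k)\le\max_i\delta_i$. Theorem 1(a), applied to $(\tilde a_{ik})$, gives

$$
\sum_k\frac{a_{ik}^2}{p_{ik}x_k}\le R_K(F+C_i)\max_{i'}\delta_{i'}\le\kappa R_K(F'+C_i).
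$$

This proves (b) and, for $F'=F$, the first statement of (a). If some proportions work in (a) with a factor $R$ and $\mathbf C=0$, then by homogeneity their loss is at most $R$. So the second statement follows from Theorem 1(b). ∎

For $K=2$ the same proof allows us to use the proportions and the constant of Theorem 2, computed from $(\tilde a_{ik})$.

Next we impose the bounds $m_g\le M_g$ and use the exact variance (1). Here we assume only that $D_g>0$; the condition $\gamma_g>0$ is not needed.

COROLLARY 2. *Compute $a_{ik}$, the proportions (5) and the expected sizes $z_g$ with the corrections neglected. Proceeding stage by stage, put $m_g=\min(z_g/\pi_g,M_g)$, where $\pi_g$ results from the choices already made. This design stays within the budgets. Its largest exact relative variance is at most $R_K/(1-f)$ times that of any design of Section 2.1 which stays within the same budgets and has all sampling fractions $m_g/M_g$ at most $f<1$.*

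*Proof.* No expected size exceeds $z_g$. A term on the left-hand side of (1) vanishes if $m_g=M_g$, and otherwise it is at most $M_g^2D_g^2/z_g$. By Theorem 1(a), all exact relative variances are therefore at most $R_KF^*(\mathbf x)$, where $F^*$ is computed without corrections. For the competing design every correction is at least $1-f$. By Proposition 1, its largest relative variance is at least $(1-f)F^*(\mathbf x)$. ∎

**4. Numerical example.** Take three subpopulations with $\mathbf a=(0.6,0.3,0.1)^T$, $\mathbf b=(0.3,0.9,1.8)^T$ and $\mathbf C=0$. Let $x_1=100$ primary units be available, and let the final sample size $x_2$ vary. Formula (6) divides the first stage in the proportions $(0.710,0.230,0.060)$ and the second in the proportions $(0.060,0.230,0.710)$. The last two columns below show $\max_iV_i/F^*(\mathbf x)$.

| $x_2$ | optimal primary allocation | $F^*(\mathbf x)$ | rule (3) | rule (6) |
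|---|---|---|---|---|
| 450 | (50.0, 32.8, 17.2) | 0.01066 | 1.295 | 1.107 |
| 900 | (62.7, 26.9, 10.4) | 0.00670 | 1.373 | 1.169 |
| 1800 | (71.5, 22.7, 5.8) | 0.00533 | 1.295 | 1.107 |
| 4500 | (75.9, 20.7, 3.4) | 0.00483 | 1.144 | 1.120 |

As the survey grows, the optimal rule takes away four fifths of the primary units of the third subpopulation. Rule (6) takes away none, and its ratio stays below $R_2\approx1.172$.

The enterprise survey in Section 4 of Niemiro and Wesołowski (2001) lies at the other extreme. We use the vectors $\mathbf a,\mathbf b,\mathbf C$ printed there and their optimal value $F=0.00304$. After the rescaling of Corollary 1 we get $\rho\approx0.99982$, so the constant of Theorem 2 is below $1.0001$. The proportions for the four subpopulations, in percent and rounded, are:

- at the first stage: 26.4, 22.2, 26.0, 25.5;
- at the second stage: 25.0, 23.1, 26.7, 25.2.

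In the model (2), take any pair of budgets for which this precision can be reached at all. The unrounded proportions reach it with budgets larger by less than $0.01\%$.
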